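\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\veps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Nearly Horizon-Free Learning and Minimax Regret for Restless Bandits with Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study restless bandits whose arms are hidden Markov processes or Markov chains of higher order, and more generally finite partially observable Markov decision processes (POMDPs). We show that $(H/\veps)^{o(1)}\veps^{-2}$ episodes suffice to learn the outcome distributions of all $H$-step policies to accuracy $\veps$, provided that the initial probabilities of the hidden states are bounded from below. The same method shows that the minimax regret over all POMDPs of given size and diameter is $T^{1/2+o(1)}$. Both bounds are uniform: they involve no parameter measuring observability, identifiability, filter stability or bias span.
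\end{abstract}

\section{Introduction}\label{sec:intro}

In a restless bandit problem the learner repeatedly pulls one of $K$ arms. Each arm is a random process that keeps running whether it is pulled or not, and only the pulled arm is observed. Since past observations help to predict rewards, the proper benchmark is the best policy that knows the laws of the arms. Ortner, Ryabko, Auer and Munos~\cite{oram} obtained regret $\tilde O(\sqrt T)$ against this benchmark when each arm is a Markov chain whose state is revealed by a pull. Their bound is uniform over all problems with given numbers of states, diameters and mixing times. They asked about more general processes, and noted that their reduction to a Markov decision process (MDP) fails for chains of order two. A pull then shows only part of the state, and the learner's belief depends on the whole past.

Behind this lies a more basic question. In an MDP, the size and the diameter suffice to bound the regret by $\tilde O(\sqrt T)$~\cite{jaorau}. Do they still suffice when the state is hidden? The same difficulty arises in episodic learning. For MDPs, the question of Jiang and Agarwal~\cite{jiag} whether long horizons require many more episodes has a negative answer~\cite{wdyk,zjd}. For POMDPs, the classical general bounds are exponential in the horizon~\cite{kmn}, and the polynomial bounds of~\cite{jkkl,lcsj} require observations that reveal the state in a quantitative sense.

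Published regret bounds have similar restrictions. Later work on restless Markov bandits~\cite{jung,whl} still assumes that a pull reveals the state. For hidden states, there is a bound $\tilde O(T^{2/3})$ in~\cite{zhou} and a Bayesian bound $\tilde O(\sqrt T)$ in~\cite{jiang}, both for transition probabilities bounded away from zero, while~\cite{hira} competes with the best single arm. In general connected POMDPs the optimal average reward can be approached asymptotically~\cite{ekm}. Regret bounds are known against memoryless policies~\cite{aziz} and for a known observation model~\cite{jjn,russo1}. For a completely unknown model and the optimal policy, the bound $\tilde O(T^{2/3})$ of~\cite{xiong} was improved to $\tilde O(\sqrt T)$ in~\cite{russo2}, the result closest to ours. These two bounds need observability and ergodicity assumptions. Their constants are unbounded on the class of POMDPs of given size and diameter.

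We show that no such assumptions are needed. The minimax regret over that class is $T^{1/2+o(1)}$. Moreover, when all states have a fixed chance of being initial, the number of episodes needed to learn a POMDP grows more slowly than any power of the horizon. Both results come from one dichotomy. Given many candidate models, either a single experiment rules out a noticeable fraction of them, or on a noticeable fraction the outcomes of \emph{all} experiments are described by polynomials whose degree does not depend on the horizon. The results are statistical: our algorithms are not computationally efficient, and their constants are very large.

\section{Preliminaries}\label{sec:setting}

A POMDP has $S$ hidden states, $K$ actions and $Y$ observations. A \emph{letter} is a pair $x=(a,y)$ of an action and an observation, and a \emph{word} is a finite sequence of letters. We write $Q_x(s,s')$ for the probability that action $a$ in state $s$ produces observation $y$ and next state $s'$. The matrices $Q_x$ are unknown and do not change with time. The learner sees its rewards, so we take the reward to be a known function $r(x)\in[0,1]$ of the letter. For a word $w$, let $r(w)$ be its total reward. A \emph{model} $\theta$ consists of matrices $Q^\theta_x$ and an initial distribution $\mu_\theta$. It has $d:=S^2KY+S$ entries.

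Let $U_t$ be the largest expected reward in $t$ steps, over all history-dependent policies and all initial states. This sequence is subadditive, so $\rho^*:=\lim_t U_t/t=\inf_t U_t/t$ exists. No policy has a larger average reward. The \emph{regret} after $t$ steps with rewards $r_1,\dots,r_t$ is $t\rho^*-\sum_{i\le t}r_i$.

In a \emph{restless bandit with hidden states} each arm has its own Markov chain, and a pull yields a random observation whose law depends on the state of that arm. This is a POMDP whose state is the tuple of the arms' states. An arm that is a Markov chain of order $k$ is a special case, with its last $k$ symbols as hidden state.

\subsubsection{Tests}
A \emph{test} $e$ is a deterministic policy with a bounded stopping rule, that is, a finite decision tree. We write $P^e_\theta$ for the law of the word it produces in model $\theta$. Throughout, $n$ is a large integer. A \emph{language} $\cL$ is a set of words of length less than $n$ that is closed under taking contiguous subwords. An \emph{$\cL$-test} is a test that continues only at words in $\cL$. Stopping an $\cL$-test early gives an $\cL$-test, and so does taking its remainder after any history. Let
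\[
 d_\cL(\theta,\theta'):=\max\big\{\|P^e_\theta-P^e_{\theta'}\|_1 : e \text{ is an $\cL$-test}\big\}.
\]

\subsubsection{Diameter and Shuffles}
A POMDP has \emph{diameter} at most $D\ge1$ if a controller who sees the state can move from any state to any other in expected time at most $D$. This is the diameter of the underlying MDP~\cite{jaorau}, and it places no restriction on the observations.

Put $\lambda:=\lceil\log^2 n\rceil$. A \emph{shuffle} plays a Binomial$(\lambda,\frac12)$ number of uniformly random actions. Such approximate resets go back to~\cite{ekm}. A shuffle acts on the hidden state by $M^\lambda$, where $M:=\frac12 I+\frac1{2K}\sum_xQ_x$.

\subsubsection{Conventions}
Besides $S,K,Y$ we fix two numbers $m,\gamma\in(0,1)$. Constants, including those in $O(\cdot)$, depend on these five parameters only. All statements in the proofs are for $n$ larger than a constant. A quantity is \emph{negligible} if it is $O(n^{-c})$ for every fixed $c$, uniformly in all other choices. For example, $2^{-\lambda}$ is negligible.

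We also use \emph{barycentric spanners}~\cite{awkl}. Every finite subset of an $N$-dimensional vector space contains at most $N$ elements of which all its elements are linear combinations with coefficients in $[-1,1]$. One takes a basis of maximal volume.

\section{Examples}\label{sec:ex}

Three small examples show what a uniform bound has to cope with.

\begin{example}\label{ex:span}
A hidden bit is flipped at each step according to a fair coin, which the learner sees. Before the flip, the bit emits a signal that equals it with probability $\frac12+\eta$. There are two arms, one paying when the signal is $0$ and one when it is $1$. The hidden chain mixes in one step and has diameter $2$. Yet from a uniform start even a policy that knows the model needs order $\eta^{-2}$ steps to find the bit, and it loses order $1/\eta$ in the meantime. Thus the diameter bounds neither the memory of the filter nor the bias span. For $\eta=T^{-1/2}$ the memory is as long as the whole run.
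\end{example}

\begin{example}\label{ex:two}
The law of $H$ tosses of a coin changes substantially when the bias moves by $H^{-1/2}$. So there are many essentially different coins, but a single experiment distinguishes them. In contrast, suppose that a hidden state is left silently with probability $q\le\frac12$ per step. This may be hard to detect. However, multiplying $q$ by $1+\eta$ changes $(1-q)^t$ by only $O(\eta)$, whatever $t$ is, so there are few essentially different values of $q$. Theorem~\ref{thm:dich} below extends this alternative to general POMDPs.
\end{example}

\begin{example}\label{ex:swap}
Take two equally likely hidden states that never change and emit Bernoulli observations with means $\frac12+\eta$ and $\frac12-\eta$. Exchanging the means gives a model with almost the same entries and exactly the same law of observations. After many steps the two models have opposite beliefs. Hence closeness of parameters and of observations does not imply closeness of beliefs. We will obtain the latter only on a large subset of any given family of models.
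\end{example}

\section{Main Results}\label{sec:res}

\begin{theorem}\label{thm:pac}For all $S,K,Y$ and $p_0,\gamma>0$ there are a constant $C$ and an algorithm with the following property. Let $H\ge1$ and $0<\veps\le1$, and consider any POMDP in which every state has initial probability at least $p_0$. The algorithm uses at most
\[
 C\cdot (H/\veps)^{\gamma}\cdot\veps^{-2}
\]
episodes of length at most $H$. With probability at least $1-\veps/H$ it returns a model that predicts the law of the trajectory of actions and observations up to $\veps$ in $\ell_1$-norm, simultaneously for all $H$-step policies.
\end{theorem}

\begin{remark}
Planning in the returned model gives an $\veps$-optimal policy for every objective that maps trajectories to $[0,1]$. Order $\veps^{-2}$ episodes are needed even for a single coin. The theorem would be false for time-dependent matrices, where two states can hide a secret sequence of $H-1$ actions.
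\end{remark}

\begin{theorem}\label{thm:regret}
For all $S,K,Y,D$ and $\gamma>0$ there is a constant $C$ with the following property. For every horizon $T$, every POMDP of diameter at most $D$ and every initial state, with probability at least $1-1/T$ the regret of Algorithm~\ref{alg:main} is at most
\[
 C\cdot T^{1/2+\gamma}
\]
at all times $t\le T$. The algorithm does not depend on $\gamma$.
\end{theorem}

\begin{corollary}\label{cor:bandit}
Consider a restless bandit with independent arms that are hidden Markov processes or Markov chains of finite order, with irreducible and aperiodic underlying chains. The bound of Theorem~\ref{thm:regret} holds with a constant that depends only on $\gamma$, $K$, $Y$ and the numbers of states, diameters and mixing times of these chains.
\end{corollary}

\begin{remark}
Two Bernoulli arms already force regret $\Omega(\sqrt T)$~\cite{acfs}, so the minimax exponent is exactly $\frac12$. By Lemma~\ref{lem:safe} below, Theorem~\ref{thm:regret} also holds for the regret $U_T-\sum_{t\le T}r_t$ against the best $T$-step policy that knows the model and the initial state. Combination locks as in~\cite{kal} have diameter $O(S)$ and show that $C$ must be at least exponential in $S$ when $\gamma<\frac12$.
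\end{remark}

\section{Constructing the Algorithm}\label{sec:alg}

\subsubsection{Discretization}
From now on $\Theta$ denotes a set of at most $n^{4d}$ models such that all matrix entries are at least $n^{-4}$ and all initial probabilities are at least $m$. We use two such sets.

For Theorem~\ref{thm:pac}, let $m:=p_0/2$. We take all models with $\mu_\theta\ge m$ whose entries are positive multiples of $n^{-4}$.

For Theorem~\ref{thm:regret}, let $m:=\frac12(2KSD)^{-S}$. We take all POMDPs whose matrix entries are positive multiples of $n^{-4}$ and which satisfy
\begin{equation}\label{eq:doeb}
 M^S(s,s')\ge m\quad\text{for all } s,s'.
\end{equation}
Here $\mu_\theta$ is the stationary distribution of $M$, which is at least $m$ by~\eqref{eq:doeb}. We write $\rho_\theta$ for the optimal average reward of $\theta$.

\subsubsection{Pair Elimination}
Algorithm~\ref{alg:elim} removes models until all remaining ones agree on all $\cL$-tests. It measures progress by the number of pairs that still disagree, as in Dasgupta's splitting approach to active learning~\cite{dasgupta}. Models are compared with the data on Yatracos sets~\cite{delu}.

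\begin{algorithm}[tb]
\caption{Pair elimination}\label{alg:elim}
\begin{algorithmic}
\STATE {\bfseries Input:} Candidates $\Theta'\subseteq\Theta$, language $\cL$, accuracy $\veps$.
\WHILE{$F:=\{(\theta,\theta')\in\Theta'\times\Theta' : d_\cL(\theta,\theta')>\veps\}$ is nonempty}
\STATE $\rhd$ Choose an $\cL$-test $e$ that minimizes
\[
 \max_{\bar\theta\in\Theta'}\ \big|\{(\theta,\theta')\in F : \|P^e_\theta-P^e_{\bar\theta}\|_1\le\veps/\lambda,\ \|P^e_{\theta'}-P^e_{\bar\theta}\|_1\le\veps/\lambda\}\big|.
\]
\STATE $\rhd$ Run $e$ in $\lceil\lambda^3/\veps^2\rceil$ episodes, and let $\hat P$ be the empirical law of the words.
\STATE $\rhd$ Remove from $\Theta'$ every $\theta$ with $|P^e_\theta(E)-\hat P(E)|>\veps/(4\lambda)$ for some set of the form $E=\{w:P^e_{\theta_1}(w)>P^e_{\theta_2}(w)\}$, $\theta_1,\theta_2\in\Theta$.
\ENDWHILE
\STATE {\bfseries Output:} $\Theta'$.
\end{algorithmic}
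\end{algorithm}

\subsubsection{Safe Words}
Example~\ref{ex:span} suggests that tests must be almost as long as the whole run. We keep their cost small by stopping them when the rewards fall behind. Put $B:=\lambda\sqrt n$, and call a word \emph{$\rho$-safe} if each of its contiguous subwords $u$ satisfies $r(u)\ge|u|\rho-B$. For $H\le n$, the $\rho$-safe words of length less than $H$ form a language $\cL(\rho,H)$.

Let $\pi_\theta$ be a deterministic policy that maximizes the probability, in model $\theta$, of producing a $\rho_\theta$-safe word of length $n$. Let $e_{\theta,H}$ be the test that follows $\pi_\theta$ until the word has length $H$ or is no longer $\rho_\theta$-safe. Algorithm~\ref{alg:main} doubles the length of its tests in stages. Each stage determines the optimal average reward accurately enough to make the next stage cheap. If the set of candidates becomes empty, the algorithm continues arbitrarily.

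\begin{algorithm}[tb]
\caption{The algorithm for hidden states}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $S,K,Y$, a bound $D$ on the diameter, horizon $T$.
\STATE Let $n\ge 2$ be the least power of two with $n\ge T$, and set $\Theta':=\Theta$.
\FOR{$H=1,2,4,\dots,n$}
\STATE $\rhd$ Set $\underline\rho:=\min_{\theta\in\Theta'}\rho_\theta$.
\STATE $\rhd$ Update $\Theta'$ by Algorithm~\ref{alg:elim} with language $\cL(\underline\rho,H)$ and accuracy $m/2$, starting each episode with a shuffle.
\ENDFOR
\STATE Pick any $\theta\in\Theta'$, and repeat a shuffle followed by $e_{\theta,n}$ until time runs out.
\end{algorithmic}
\end{algorithm}

\section{Sample Bounds for Pair Elimination}\label{sec:elim}

Let $z(\theta)\in\R^d$ be the vector of the logarithms of the entries of $\theta$. A function on $\Omega\subseteq\Theta$ is \emph{$(k,\eta)$-polynomial} if it differs by at most $\eta$, everywhere on $\Omega$, from a polynomial in $z(\theta)$ of degree at most $k$. The following dichotomy is the core of the paper.

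\begin{theorem}\label{thm:dich}
There is a constant $k$ such that for every language $\cL$ and every probability measure $\nu$ on $\Theta$ at least one of the following holds.
\begin{enumerate}
\item[(i)] There is an $\cL$-test $e$ such that for every law $\bar P$ on words,
\[
 \nu\{\theta:\|P^e_\theta-\bar P\|_1>m/4\}>n^{-2\gamma}.
\]
\item[(ii)] There is a set $\Omega$ with $\nu(\Omega)\ge n^{-\gamma}$ on which $\theta\mapsto P^e_\theta(E)$ is $(k,n^{-2})$-polynomial for every $\cL$-test $e$ and every set of words $E$.
\end{enumerate}
\end{theorem}

We prove this in the appendix. It has the following consequence.

\begin{theorem}\label{thm:elim}
For every language and every $\veps\in[1/n,1]$, Algorithm~\ref{alg:elim} uses $O(n^{4\gamma}\veps^{-2})$ episodes. If the episodes are generated by a candidate model, then that model is removed only with negligible probability.
\end{theorem}

\section{Proofs}\label{sec:proofs}

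Since $\gamma$ is arbitrary, it suffices to prove Theorems~\ref{thm:pac} and~\ref{thm:regret} for $\gamma\le\frac18$ and with a constant multiple of $\gamma$ in the exponent.\smallskip

\noindent\textbf{Proof of Theorem~\ref{thm:elim}.}
Consider one round. We claim that there is an $\cL$-test $e$ such that, for every law $\bar P$, more than a fraction $n^{-3\gamma}$ of the pairs in $F$ have a member $\theta$ with $\|P^e_\theta-\bar P\|_1>\veps/\lambda$.

Suppose not, and draw $(\theta,\theta')$ uniformly from $F$. Since $\veps/\lambda\le m/4$, alternative~(i) of Theorem~\ref{thm:dich} fails for the law of $\theta$. This gives a set $\Omega_1$ as in~(ii). Alternative~(i) also fails for the law of $\theta'$ given $\theta\in\Omega_1$, which gives a set $\Omega_2$. The set $F':=F\cap(\Omega_1\times\Omega_2)$ contains at least a fraction $n^{-2\gamma}$ of $F$.

On $F'$, each function $P^e_\theta(E)-P^e_{\theta'}(E)$ is within $2n^{-2}$ of a function $g_{e,E}$ from a fixed space of constant dimension $N$. Choose a barycentric spanner of the functions $g_{e,E}$, with indices $(e_i,E_i)$. Every pair in $F'$ has $|g_{e,E}|>\veps/2-2n^{-2}$ for some $(e,E)$. Hence it has
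\[
 |P^{e_i}_\theta(E_i)-P^{e_i}_{\theta'}(E_i)|\ge\veps/(3N)
\]
for some $i$. One index $i$ therefore serves at least a fraction $n^{-2\gamma}/N>n^{-3\gamma}$ of $F$. Under $e_i$, the two members of such a pair cannot both be within $\veps/\lambda$ of the same law. This contradiction proves the claim.

Any two models that survive the round are within $\veps/\lambda$ of each other under the chosen test, as one sees on their own Yatracos set. By the claim and the choice of the test, $|F|$ shrinks by a factor $1-n^{-3\gamma}$. So there are $O(n^{3\gamma}\log n)$ rounds. By Hoeffding's inequality the generating model fails a given comparison with probability at most $2e^{-\lambda/8}$, and there are polynomially many comparisons.
\qed\smallskip

\noindent\textbf{Proof of Theorem~\ref{thm:pac}.}
Take $n=O(H/\veps)$ sufficiently large and at least $2H/\veps$. Run Algorithm~\ref{alg:elim} on $\Theta$ with accuracy $\veps/2$ and the language of all words shorter than $H$, and return any survivor. Some $\theta^\circ\in\Theta$ is entrywise within $O(n^{-4})$ of the true model. The algorithm takes $O(n^{2+4\gamma})$ steps, so its runs in these two models can be coupled to agree except with probability $O(n^{-3/2})$. Thus $\theta^\circ$ survives with probability at least $1-1/n$. In that case the error for every deterministic policy is at most $\veps/2+O(Hn^{-4})\le\veps$. Randomized policies are mixtures of deterministic ones.
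\qed\smallskip

For the regret bound we need three facts about a known POMDP.

\begin{lemma}\label{lem:shuffle}
If the diameter is at most $D$, then all entries of $M^S$ are at least $(2KSD)^{-S}$. Under~\eqref{eq:doeb}, a shuffle takes any state distribution to within negligible $\ell_1$-distance of the stationary distribution $\mu$ of $M$.
\end{lemma}
\begin{proof}
Every nonempty proper set of states can be left with probability at least $1/D$ from one of its states by some action, since otherwise the expected exit time would exceed $D$. So the transitions with $M(s,s')\ge1/(2KSD)$ form a strongly connected graph. This graph contains all loops, which gives the first claim. Under~\eqref{eq:doeb}, $M^S$ contracts $\ell_1$-distances between distributions by the factor $1-m$, which gives the second.
\qed
\end{proof}

Call $r(w)-|w|\rho^*$ the \emph{excess} of a word $w$.

\begin{lemma}\label{lem:restart}
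Under~\eqref{eq:doeb}, every test of length at most $n$ started from $\mu$ has expected excess at most $\lambda+1$.
\end{lemma}
\begin{proof}
Suppose a test has expected excess $\lambda+1+a$ with $a>0$. Repeat a shuffle followed by this test. By Lemma~\ref{lem:shuffle}, each cycle has conditional expected excess at least $a$. Its length is between $1$ and $n+\lambda$. By optional stopping, the expected excess after $t$ steps is at least $at/(n+\lambda)-(n+\lambda)$. This contradicts $U_t/t\to\rho^*$.
\qed
\end{proof}

\begin{lemma}\label{lem:safe}
Under~\eqref{eq:doeb}, we have $0\le U_n-n\rho^*\le B$. Moreover, some deterministic policy started from $\mu$ produces a $\rho^*$-safe word of length $n$ with probability at least $m/2$.
\end{lemma}
\begin{proof}
Let $u\ge6\lambda$. For any deterministic policy and initial distribution, let $p$ be the probability that the excess reaches $u$ within $n$ steps and before dropping to $-\lambda-1$. Start the same policy from $\mu\ge m$, and stop it at either level or at time $n$. Its expected excess is at least $mpu-\lambda-2$. So Lemma~\ref{lem:restart} gives
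\begin{equation}\label{eq:ruin}
 p\le 5\lambda/(mu).
\end{equation}

Now fix a deterministic policy and an initial state that attain $U_n$. Let $X_t$ be the excess after $t$ steps, and put
\[
 X^\uparrow:=\max_{t\le t'\le n}(X_{t'}-X_t),\qquad X^\downarrow:=\max_{t\le t'\le n}(X_t-X_{t'}).
\]
An \emph{attempt} at level $i\in\mathbb Z$ starts whenever $X$ completes an upcrossing of $[i\lambda,(i+1)\lambda]$. It \emph{succeeds} if $X$ then gains a further $u$ by time $n$ without falling to $i\lambda$. The increments of $X$ are at most $1$ in absolute value, so there are at most $n/\lambda$ attempts over all levels. Applying~\eqref{eq:ruin} at the start of each attempt, the expected number of successes is at most $5n/(mu)$.

If $X$ rises from $x$ to at least $x+2u$, then each level with $x\le i\lambda\le x+u-\lambda-1$ has a successful attempt, namely the one after the last time in the rise with $X\le i\lambda$. There are at least $u/(2\lambda)$ such levels. Hence
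\[
 \Pr\{X^\uparrow\ge2u\}\le 10\,n\lambda/(mu^2),
\]
and integration gives $\E X^\uparrow=O(\sqrt{n\lambda})\le B/4$. As $0\le U_n-n\rho^*=\E X_n\le\E X^\uparrow$, the first claim follows. Further, $X_n\le2X^\uparrow-X^\downarrow$, so $\E X^\downarrow\le B/2$. Thus $X^\downarrow\le B$ with probability at least $\frac12$. Finally, $\mu$ gives probability at least $m$ to the chosen initial state.
\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:regret}.}
Bounded values of $T$ are covered by the constant $C$. By Lemma~\ref{lem:shuffle}, some $\theta^\circ\in\Theta$ has matrix entries within $O(n^{-4})$ of the true ones. The first $n$ steps in the two POMDPs can be coupled to agree except with probability $O(n^{-3})$. By Lemma~\ref{lem:safe}, $n|\rho^*-\rho_{\theta^\circ}|\le B+1$. So we may assume that $\theta^\circ$ is the true POMDP.

By Lemma~\ref{lem:shuffle}, the law of each episode given the past is within negligible distance of $P^e_{\theta^\circ}$. By Theorem~\ref{thm:elim}, the stages use $O(n^{4\gamma}\log n)$ episodes, and $\theta^\circ$ survives them except with negligible probability. Assume that it does.

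Let $\theta,\theta'$ survive stage $H$. Then $e_{\theta,H}$ is an $\cL(\underline\rho,H)$-test. By Lemma~\ref{lem:safe}, it lasts $H$ steps with probability at least $m/2$ under $\theta$, and hence with probability at least $m/4$ under $\theta'$. Every word $w$ it produces satisfies $r(w)\ge|w|\rho_\theta-B-1$. If $\rho_\theta\ge\rho_{\theta'}$, then Lemma~\ref{lem:restart} for $\theta'$ gives $\frac m4H(\rho_\theta-\rho_{\theta'})-B-1\le\lambda+1$. Thus any two survivors satisfy
\begin{equation}\label{eq:gap}
 |\rho_\theta-\rho_{\theta'}|\le 8B/(mH).
\end{equation}

The regret of an episode in stage $H$, or of any initial part of it, is at most
\[
 \lambda+B+1+H(\rho_{\theta^\circ}-\underline\rho).
\]
This is $O(B)$, trivially for $H=1$ and by~\eqref{eq:gap} for stage $H/2$ otherwise. The same bound holds for each run of the final test $e_{\theta,n}$, which is admissible in the last stage. Each such run lasts $n\ge T$ steps with conditional probability at least $m/5$. So there are at most $\lambda$ of them, except with negligible probability. The total regret is $O(n^{4\gamma}\lambda B)=O(T^{1/2+5\gamma})$.
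\qed\smallskip

\noindent\textbf{Proof of Corollary~\ref{cor:bandit}.}
If chain $j$ has diameter $D_j$, then its expected return times are at most $D_j+1$, so its stationary probabilities are at least $1/(D_j+1)$. After a time $t$ that is bounded in terms of the diameters and mixing times, each chain $j$ is in any given state with probability at least $1/(2D_j+2)$. Hence the joint chain has diameter at most $t\prod_j(2D_j+2)$.
\qed

\section{Extensions and Outlook}

\noindent{\bf Unknown parameters.}
Theorem~\ref{thm:regret} holds from every initial state, so the doubling trick gives the same bound on the expected regret without knowledge of $T$. An upper bound $S$ on the number of states is enough. Splitting one state into equally likely copies produces an equivalent POMDP with exactly $S$ states and diameter at most $S(D+1)$.\smallskip

\noindent{\bf Learning from one trajectory.}
If the diameter is bounded, shuffles can replace the resets in Theorem~\ref{thm:pac}. Thus one trajectory of length $(H/\veps^2)^{1+o(1)}$ suffices to predict all $H$-step policies started from $\mu$. This has the same exponent as the number of tosses needed to predict $H$ tosses of an unknown coin.\smallskip

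\noindent{\bf Improving the bounds.}
Our proof gives constants of tower type in $S$, far from the exponential lower bound. We do not know whether the factors $T^\gamma$ and $H^\gamma$ can be replaced by powers of a logarithm. We also leave open whether Theorem~\ref{thm:pac} holds without a lower bound on the initial probabilities. That bound enters the proof of Theorem~\ref{thm:dich} through inequality~\eqref{eq:launch}.

\appendix
\section{Proof of Theorem~\ref{thm:dich}}

Fix $\cL$ and $\nu$, and assume that alternative~(i) fails. All tests below are $\cL$-tests. We confine the hidden state to at most $j$ values at a time, and use induction on $j$ to find a large set of models that agree on all such confined runs. Induction on the width is inspired by work on the coin problem for branching programs~\cite{brve,stein,chrt}, where only the final state is seen. Here there is an observation at every step, and by Example~\ref{ex:two} the insensitivity proved in those papers fails. The failure of~(i) will make up for this.

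We write $\osc f:=\max f-\min f$, and $\|W\|$ for the largest absolute row sum of a matrix $W$.

\subsubsection{Tubes and Tight Sets}
A \emph{tube} of width $j$ for a test assigns a set $\cC(w)$ of at most $j$ states to every word $w$ in the tree of the test. The set at the root consists of one state, in which the test is started. A run is \emph{alive} as long as its hidden state has never left the tube. A \emph{node} is a word in the tree all of whose prefixes, including itself, have nonempty sets.

Let $\alpha^\theta_w(s)$ be the probability under $\theta$ that the run reaches node $w$ alive and in state $s$. We call $|\alpha^\theta_w|:=\sum_s\alpha^\theta_w(s)$ the \emph{weight} of $w$, and put $b^\theta_w:=\alpha^\theta_w/|\alpha^\theta_w|$. As all matrix entries are at least $n^{-4}$,
\begin{equation}\label{eq:basic}
 b^\theta_w(s)\ge n^{-4}\ \text{ for } s\in\cC(w),\qquad\text{and}\qquad \sum_{w'\succeq w}|\alpha^\theta_{w'}|\le(n+1)|\alpha^\theta_w|.
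\end{equation}
The \emph{tube process} records the current node while the run is alive, and moves to a terminal symbol $\partial$ when it dies. Let $p^\theta_w(o)$ be its transition probabilities, where $o$ is a child node of $w$ or $\partial$. Each of them is a sum of terms $b^\theta_w(s)Q^\theta_x(s,s')$ over an index set that does not depend on $\theta$. We discard outcomes for which this sum is empty.

\begin{definition}
A set $\Omega\subseteq\Theta$ is \emph{$(j,\delta)$-tight} if for all $\theta,\theta'\in\Omega$ we have $\|z(\theta)-z(\theta')\|_\infty\le\delta$ and, for all tests and all tubes of width $j$, the sum
\begin{equation}\label{eq:tight}
 \sum_{w,s}\big(\alpha^\theta_w(s)-e^\delta\alpha^{\theta'}_w(s)\big)^+
\end{equation}
is negligible. For $j=0$ only the first condition applies.
\end{definition}

\subsubsection{Polynomial Approximation}
Let $\beta\in(0,1]$ be a constant and $n^{-7}\le\eta\le n^{-1}$. Suppose that a constant number of functions $f_i$ on $\Omega$ are $(O(1),O(\eta))$-polynomial and have oscillation $O(n^{-\beta})$. Let $\Phi$ be smooth, with derivatives of each order bounded by constants within a constant distance of the range of $(f_i)$. Taylor expansion to order $\lceil7/\beta\rceil$ shows that $\Phi(f_1,f_2,\dots)$ is again $(O(1),O(\eta))$-polynomial. We apply this \emph{Taylor rule} to $\exp$ near $0$, to $\log$ near $1$, and to $\log\sum_ie^{x_i}$ anywhere.

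Long products need a separate argument.

\begin{lemma}\label{lem:prod}
Let $\beta\in(0,1]$ be a constant. Consider a product of at most $n$ matrices $W_t^{\theta'}$, each with at most $S$ rows and columns, whose entries are $(O(1),O(n^{-7}))$-polynomial in $\theta'\in\Omega$. Write $W_I^{\theta'}$ for the product over an interval $I$. Suppose that for some $\theta$ all $W_t^\theta$ are stochastic, and that $\|W_I^{\theta'}-W_I^\theta\|\le n^{-\beta}$ for all $I$ and all $\theta'\in\Omega$. Then the entries of every $W_I^{\theta'}$ are $(O(1),O(n^{-5}))$-polynomial.
\end{lemma}
\begin{proof}
Let $g:=\lceil n^{\beta/2}\rceil$. Suppose that products of length at most $g^i$ are approximated in norm, with error $\eta_i=O(n^{-5})$, by polynomials of degree $k_i$. Split an interval of length at most $g^{i+1}$ into at most $g$ such intervals $J$. Write $W_J^{\theta'}=W_J^\theta+E_J$, and expand the product.

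The terms with more than $q$ factors $E_J$ have total norm at most $\sum_{l>q}(gn^{-\beta})^l$. This is at most $n^{-7}$ for a constant $q$. In the other terms, replace each $E_J$ by its polynomial approximation. This changes their sum by at most
\[
 (1+n^{-\beta}+\eta_i)^g-(1+n^{-\beta})^g\le2g\eta_i.
\]
So we may take $k_{i+1}=qk_i$ and $\eta_{i+1}=2g\eta_i+n^{-7}$. After $\lceil2/\beta\rceil$ steps all intervals are covered. The degree is then constant, and the errors remain $O(n^{1+\beta/2}n^{-7})=O(n^{-5})$ throughout.
\qed
\end{proof}

\subsubsection{Beliefs in a Wider Tube}
Let $\Omega$ be $(j,\delta)$-tight, where $\delta=n^{-\beta}$ and $\beta\in(0,1]$ is a constant. Given $k$, call a node $w$ \emph{regular} if each of the functions
\[
 \theta'\mapsto\log b^{\theta'}_w(s)\quad(s\in\cC(w)),\qquad \theta'\mapsto\log p^{\theta'}_w(o)
\]
is $(k,n^{-4})$-polynomial on $\Omega$ and has oscillation at most $n^{-\beta/2}$ there.

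\begin{lemma}\label{lem:regular}
There is a constant $k$ such that for every test, every tube of width $j+1$ and every $\theta\in\Omega$, the irregular nodes and their descendants have negligible total weight under $\theta$.
\end{lemma}
\begin{proof}
Fix $\theta$. For nodes $v\preceq w$, let $G^{\theta'}_{v,w}(s,s')$ be the probability under $\theta'$ of going from $(v,s)$ to $(w,s')$ inside the tube. For $s\in\cC(v)$ and $s'\in\cC(w)$ put
\[
 W^{\theta'}_{v,w}(s',s):=\alpha^\theta_v(s)\,G^{\theta'}_{v,w}(s,s')\,/\,\alpha^\theta_w(s').
\]
Then $W^{\theta'}_{u,w}=W^{\theta'}_{v,w}W^{\theta'}_{u,v}$. The matrices $W^\theta$ are stochastic and describe the hidden path backwards in time. Call $\max_{\theta'\in\Omega}\|W^{\theta'}_{v,w}-W^\theta_{v,w}\|$ the \emph{deviation} of the interval $(v,w)$. A single step has deviation $O(\delta)$.

The Dobrushin coefficient of a stochastic matrix $W$ is the largest oscillation of $s'\mapsto W(s',A)$ over sets $A$. It equals the operator norm of $W$ for the seminorm $\osc$. Call $(v,w)$ \emph{unmixed} if this coefficient is at least $\frac34$ for $W^\theta_{v,w}$. Subintervals of unmixed intervals are unmixed. For $j=0$ there are no unmixed intervals.\smallskip

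\emph{Step 1: Unmixed intervals have small deviation.}
Fix $\theta'\in\Omega$, a node $v$ and a set $A\subseteq\cC(v)$. Let $f_w(s'):=W^\theta_{v,w}(s',A)$, and let $\cN$ be the set of nodes $w\succeq v$ with $\osc f_w\ge\frac34$. If $\cN$ is nonempty, it is a subtree rooted at $v$. For $w\in\cN$ the sets
\[
 \cC^+(w):=\{f_w>\tfrac14\},\qquad \cC^-(w):=\{f_w<\tfrac34\}
\]
cover $\cC(w)$, and each has at most $j$ elements.

Under either model, start a run at $v$ with state drawn from $b^\theta_v$. Stop it when the test ends, the word leaves $\cN$, the state leaves $\cC$, or a fixed depth $t$ is reached. Cut the run into \emph{sojourns}. The first uses one of $\cC^\pm$ that contains the starting state, and lasts until the state leaves that set. The next uses the other set, and so on. The \emph{record} of a sojourn is its word and its last state.

A sojourn is a run in a tube of width $j$, possibly followed by one step that leaves this tube. By tightness, the conditional laws $P,P'$ of a record under the two models therefore satisfy
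\[
 \textstyle\sum(P-e^{2\delta}P')^+\le\kappa,\qquad \sum(P'-e^{2\delta}P)^+\le\kappa,
\]
with $\kappa$ negligible. The joint laws of the starting state and the first $\lambda$ records satisfy the same inequalities with $2\lambda\delta$ and $\lambda\kappa$ in place of $2\delta$ and $\kappa$. To see this, multiply the kernels $\min(P,e^{2\delta}P')$, each of mass at least $1-\kappa$. (This is basic composition in differential privacy~\cite{dwro}.)

More than $\lambda$ sojourns occur only with negligible probability. Indeed, under $\theta$ and given that the run is alive at $(w,s')$, the values of $f$ along the hidden path form a nonnegative martingale in reversed time, because $f_{ux}=W^\theta_{u,ux}f_u$. Such a martingale makes $l$ upcrossings of $[\frac14,\frac34]$ with probability at most $3^{-l}$. If $\lambda$ switches have occurred by $w$, then there are at least $\lfloor(\lambda-1)/2\rfloor$ upcrossings. Summing over $w$ with~\eqref{eq:basic} proves the assertion for $\theta$. It transfers to $\theta'$, since the event is determined by the starting state and the first $\lambda$ records.

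Outside this event, these data determine the endpoints of the run. Using $e^{2\lambda\delta}-1\le4\lambda\delta$ and summing over $t$, we see that
\[
 \sum_{w\in\cN}\sum_{s,s'}b^\theta_v(s)\Big(\big|G^{\theta'}_{v,w}(s,s')-G^\theta_{v,w}(s,s')\big|-4\lambda\delta\,G^\theta_{v,w}(s,s')\Big)^+
\]
is negligible. By~\eqref{eq:basic}, a node $w\in\cN$ with $\|W^{\theta'}_{v,w}-W^\theta_{v,w}\|>5\lambda\delta$ contributes at least $\lambda\delta n^{-4}|\alpha^\theta_w|/|\alpha^\theta_v|$ to this sum. Now sum over $v$, $A$ and $\theta'$, and include descendants by~\eqref{eq:basic}. It follows that, outside a set of nodes $w$ of negligible weight, every unmixed interval on the path to $w$ has deviation at most $5\lambda\delta$. We show that every such $w$ is regular.\smallskip

\emph{Step 2: Contraction.}
Starting at the root, cut the path to $w$ into \emph{blocks}, each a shortest interval of positive length that is not unmixed. An unmixed remainder may be left. A block consists of an unmixed or empty interval and one more step. So every subinterval of a block or of the remainder has deviation $O(\lambda\delta)$.

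The vectors $\xi_v:=\log(\alpha^{\theta'}_v/\alpha^\theta_v)$ evolve by $\xi_v=\Psi_{u,v}(\xi_u)$, where $\Psi_{u,v}(\xi):=\log(W^{\theta'}_{u,v}e^\xi)$ coordinatewise. The Jacobian of $\Psi_{u,v}$ is the stochastic matrix with rows proportional to $W^{\theta'}_{u,v}(s',s)e^{\xi(s)}$. Hence $\Psi_{u,v}$ does not expand distances in $\osc$. For a block, and on the convex set $\{\osc\xi\le\frac1{100}\}$, the Jacobian has Dobrushin coefficient at most $\frac45$, so $\Psi_{u,v}$ contracts by this factor. Also $\osc\Psi_{u,v}(0)=O(\lambda\delta)$ for blocks and for the remainder. By induction, $\osc\xi=O(\lambda\delta)$ at the end of each block and at $w$. Since
\begin{equation}\label{eq:belief}
 \log b^{\theta'}_w(s)=\log b^\theta_w(s)+\xi_w(s)-\log\textstyle\sum_{s'}b^\theta_w(s')e^{\xi_w(s')},
\end{equation}
the left-hand side has oscillation $O(\lambda\delta)$ on $\Omega$.\smallskip

\emph{Step 3: Polynomials.}
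Let $u$ be the start of the $\lambda$-th last block, or the root if there are fewer blocks. By the contraction, $\xi_w$ differs from $\log(W^{\theta'}_{u,w}\one)$ by a multiple of $\one$ plus a negligible vector. The multiple of $\one$ cancels in~\eqref{eq:belief}.

Every subinterval of $(u,w)$ has deviation $O(\lambda^2\delta)\le n^{-\beta/2}$. A one-step entry of $W^{\theta'}$ is the corresponding entry of $W^\theta$ times the exponential of a coordinate of $z(\theta')-z(\theta)$. So by the Taylor rule and Lemma~\ref{lem:prod}, the entries of $W^{\theta'}_{u,w}\one$ are $(O(1),O(n^{-5}))$-polynomial. They lie within $n^{-\beta/2}$ of $1$. By the Taylor rule again, \eqref{eq:belief} is $(O(1),O(n^{-5}))$-polynomial.

Finally, $p^{\theta'}_w(o)$ is a sum of a constant number of terms $b^{\theta'}_w(s)Q^{\theta'}_x(s,s')$. Hence its logarithm is also $(O(1),O(n^{-5}))$-polynomial and has oscillation $O(\lambda\delta)$.
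\qed
\end{proof}

\subsubsection{Likelihoods in a Wider Tube}
Lemma~\ref{lem:regular} controls the normalized beliefs. The weights may still differ greatly between models, as they do for the coins of Example~\ref{ex:two}. We now show that if they differed for most pairs, some test would detect it.

\begin{lemma}\label{lem:widen}
Let $\beta\in(0,1]$ be a constant and $\gamma':=\gamma/(S+1)$. Let $\Omega$ be $(j,n^{-\beta})$-tight with $\nu(\Omega)\ge n^{-\gamma}$. Then, for some constant $\beta^+\in(0,1]$, the set $\Omega$ has a $(j+1,n^{-\beta^+})$-tight subset of measure at least $n^{-\gamma'}\nu(\Omega)$.
\end{lemma}
\begin{proof}
Consider all tests and all tubes of width $j+1$. Regularity always refers to $\Omega$, with $k$ from Lemma~\ref{lem:regular}. We halt every tube process at its first irregular node.

Fix $\theta_0\in\Omega$. At a regular node that is not a leaf, put
\[
 h_w(\theta,\theta'):=\sum_o p^{\theta_0}_w(o)\,\log^2\frac{p^{\theta'}_w(o)}{p^\theta_w(o)}\ \le\ n^{-\beta}.
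\]
Abbreviate $p=p^\theta_w$, $p'=p^{\theta'}_w$ and $h=h_w(\theta,\theta')$. For $1\le|t|\le n^{\beta/2}$ we have
\begin{equation}\label{eq:mgf}
 \sum_o p\,(p'/p)^t\le e^{3t^2h},\qquad \sum_o\sqrt{pp'}\le e^{-h/10}.
\end{equation}
To check this, let $x=\log(p'/p)$, so that $|x|\le n^{-\beta/2}$ and $\sum px^2=(1+o(1))h$. The identity $\sum pe^x=1$ gives $|\sum px|\le\sum px^2$. Now use $e^{tx}\le1+tx+t^2x^2$ and $\sum\sqrt{pp'}=1-\frac12\sum p(e^{x/2}-1)^2$.

The \emph{signal} $\Gamma_I(\theta,\theta')$ of a path $I$ is the sum of $h_w(\theta,\theta')$ over the nodes from which it makes a transition. Take a barycentric spanner of the vectors of monomials of degree at most $k$ in $z(\theta)$, $\theta\in\Omega$. This gives models $\theta_1,\dots,\theta_N\in\Omega$, with $N\le N_0:=\binom{d+k}{k}$, and a map $\phi:\Omega\to[-1,1]^N$ such that $f(\theta)=\sum_i\phi_i(\theta)f(\theta_i)$ for every polynomial $f$ of degree at most $k$.

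Replace each $\log p_w(o)$ by its polynomial approximation, whose values on $\Omega$ are $O(\log n)$. We obtain for each path a seminorm $|\cdot|_I$ on $\R^N$ with
\begin{equation}\label{eq:semi}
 \Big|\sqrt{\Gamma_I(\theta,\theta')}-|\phi(\theta)-\phi(\theta')|_I\Big|\le n^{-3},\qquad |v|_I\le n\|v\|_2 .
\end{equation}

For $\Omega'\subseteq\Omega$ let
\[
 V(\Omega'):=\max\ \E^\theta_w\,\Gamma_I(\theta',\theta'').
\]
Here $I$ is the path of the halted tube process started at $w$ under $\theta$. The maximum is over all tests, tubes, regular nodes $w$ and $\theta,\theta',\theta''\in\Omega'$, which are finite in number. Put $\sigma:=\sqrt{\log n}$ and $R:=e^{13\sigma}=n^{o(1)}$. In Steps 1 and 2 we assume that $V(\Omega')>R$ and $\nu(\Omega')\ge2n^{-2\gamma}$.\smallskip

\emph{Step 1: A test that gathers signal under every model.}
Choose a test, a tube, a node $w$ and models $\theta,\theta',\theta''$ that attain $V:=V(\Omega')$. Start the tube process at $w$. Stop it when it halts or when the signal of some pair in $\Omega'$ reaches $\sigma$. Call the run \emph{successful} if the latter happens and the process is not at $\partial$. Let $T_{\tilde\theta}$ be the law of the stopped run under $\tilde\theta\in\Omega'$.

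When the run stops, all signals are at most $\sigma+1$. The expected further signal of $(\theta',\theta'')$ is at most $V$ after a success, and zero otherwise. Thus $V\le\sigma+1+T_\theta(\text{success})\,V$, which gives $T_\theta(\text{failure})\le(\sigma+1)/R$. By~\eqref{eq:mgf} with $t=2$, the ratio $T_{\tilde\theta}/T_\theta$ has second moment at most $e^{12(\sigma+1)}$ under $T_\theta$. The Cauchy--Schwarz inequality yields
\[
 T_{\tilde\theta}(\text{failure})\le\big(e^{12(\sigma+1)}(\sigma+1)/R\big)^{1/2}\le\tfrac12\qquad\text{for all }\tilde\theta\in\Omega'.
\]

Apart from the move to $\partial$, the stopping rule depends only on the word produced after $w$. Together with the remainder of the chosen test after $w$, it therefore defines an $\cL$-test $e$. We can run $e$ from the initial distribution. Since $\mu_{\tilde\theta}\ge m\,b^{\tilde\theta}_w$ and the matrices do not depend on time,
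\begin{equation}\label{eq:launch}
 P^e_{\tilde\theta}(u)\ge m\,T_{\tilde\theta}(u)\qquad\text{for every successful word $u$ and all }\tilde\theta\in\Omega'.
\end{equation}

\emph{Step 2: Many models have small mutual signal.}
Let $\nu'$ be $\nu$ conditioned on $\Omega'$. From now on $\theta,\theta'$ are drawn independently from $\nu'$. As~(i) fails, there is a law $\bar P$ such that $\|P^e_\theta-\bar P\|_1\le m/4$ with probability at least $\frac12$. Draw $u$ from $\bar P$. Put $g_\theta(u):=\min\{1,mT_\theta(u)/\bar P(u)\}$ if $u$ is successful, and $g_\theta(u):=0$ otherwise. By~\eqref{eq:launch}, $\E g_\theta(u)\ge\frac12(\frac m2-\frac m4)$. By Jensen's inequality,
\[
 \E\,g_\theta(u)g_{\theta'}(u)\ge m^2/64.
\]
On the other hand, $\bar Pg_\theta g_{\theta'}\le\sqrt{T_\theta T_{\theta'}}$ on successful words, and~\eqref{eq:mgf} gives
\[
 \sum_{u\text{ successful}}\sqrt{T_\theta(u)T_{\theta'}(u)}\;e^{\Gamma_u(\theta,\theta')/10}\le1.
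\]
With $c:=10\log(128/m^2)$, the event $\Gamma_u(\theta,\theta')>c$ thus contributes at most $m^2/128$ to $\E\,g_\theta g_{\theta'}$. Hence there are a successful word $u$ and a model $\theta$ such that
\[
 \Omega'':=\{\theta'\in\Omega':\Gamma_u(\theta,\theta')\le c\}\quad\text{satisfies}\quad\nu(\Omega'')\ge\tfrac{m^2}{128}\,\nu(\Omega').
\]

\emph{Step 3: A volume argument.}
Let $\mathcal K(\Omega')$ be the convex hull of $\phi(\Omega')-\phi(\Omega')$ plus the Euclidean ball of radius $1/n$. This is a symmetric convex body in $\R^N$. Since $u$ is successful, \eqref{eq:semi} shows that it contains a point $v_0$ with $|v_0|_u\ge\sqrt\sigma-1$. On its subset $\mathcal K(\Omega'')$ we have $|v|_u\le2\sqrt c+2$.

Choose a linear functional $\ell$ with $|\ell|\le|\cdot|_u$ and $\ell(v_0)=|v_0|_u$. By Brunn's theorem, the section of $\mathcal K(\Omega')$ by $\{\ell=0\}$ is the largest among the parallel sections. The body also contains the double cone over this section with apices $\pm v_0$. So the slab $\{|\ell|\le a\}$ contains at most a fraction $Na/\ell(v_0)$ of its volume. Therefore
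\[
 \operatorname{vol}\mathcal K(\Omega'')\le O(\sigma^{-1/2})\operatorname{vol}\mathcal K(\Omega').
\]

Start with $\Omega'=\Omega$, and replace $\Omega'$ by $\Omega''$ as long as the assumptions of Steps 1 and 2 hold. The logarithms of the volumes range over an interval of length $O(\log n)$. So there are $O(\log n/\log\sigma)=o(\log n)$ replacements, each of which loses a constant factor in measure. In particular, the measure stays above $2n^{-2\gamma}$. We end with a set $\Omega'$ satisfying
\[
 V(\Omega')\le R,\qquad \nu(\Omega')\ge n^{-o(1)}\nu(\Omega).
\]

\emph{Step 4: Making the signal small.}
Let $\beta':=\min\{\beta/4,\gamma'/(2N_0)\}$ and $\eta:=n^{-\beta'}$. Consider the seminorm $\|v\|_*:=\max(\E^\theta_w|v|_I^2)^{1/2}$, where the maximum is over tests, tubes, regular nodes and $\theta\in\Omega'$. By~\eqref{eq:semi}, the set $\phi(\Omega')$ has diameter at most $2\sqrt R$ in this seminorm. So it is covered by $O(\sqrt R/\eta)^N\le n^{\gamma'/2+o(1)}$ sets of diameter at most $\eta$. The heaviest gives a set $\Omega^+\subseteq\Omega'$ with $\nu(\Omega^+)\ge n^{-\gamma'}\nu(\Omega)$ and $V(\Omega^+)\le4\eta^2$.

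Fix $\theta,\theta'\in\Omega^+$, and run any of the tube processes from its root under $\theta$. From every regular node, the further signal of $(\theta,\theta')$ reaches $8\eta^2$ with probability at most $\frac12$, and a single step adds at most $\eta^2$. Iterating, as in Khasminskii's lemma, shows that the total signal exceeds $9\lambda\eta^2$ with probability at most $2^{-\lambda}$.

Let $Z$ be the running likelihood ratio of $\theta$ to $\theta'$, which equals $|\alpha^\theta_w|/|\alpha^{\theta'}_w|$ at node $w$. By~\eqref{eq:mgf} with $t=-1/\eta$, the process $Z^{1/\eta}e^{-3\Gamma/\eta^2}$ is a supermartingale starting at $1$. So $Z$ ever exceeds $e^{28\lambda\eta}$ with probability at most $2^{-\lambda}+e^{-\lambda}$.

Together with Lemma~\ref{lem:regular}, this shows that all nodes outside a set of negligible weight are regular and satisfy $|\alpha^\theta_w|\le e^{28\lambda\eta}|\alpha^{\theta'}_w|$. At these nodes $\alpha^\theta_w(s)\le e^{29\lambda\eta}\alpha^{\theta'}_w(s)$ for all $s$. This proves~\eqref{eq:tight} for width $j+1$, with $\beta^+:=\beta'/2$.
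\qed
\end{proof}

\subsubsection{Induction on the Width}
All coordinates of $z(\theta)$ lie in an interval of length $O(\log n)$. Partition this range into intervals of length $n^{-\beta_0}$, where $\beta_0:=\gamma'/(2d)$. One of the resulting cells is a $(0,n^{-\beta_0})$-tight set of measure at least $n^{-\gamma'}$. Applying Lemma~\ref{lem:widen} $S$ times gives an $(S,\delta)$-tight set $\Omega$ with $\nu(\Omega)\ge n^{-\gamma}$, where $\delta=n^{-\beta}$ for a constant $\beta>0$. It remains to verify~(ii) for $\Omega$.

Fix a test $e$ and $\theta_0\in\Omega$. For each state $s$, take the tube that starts in $s$ and contains all states afterwards. For a leaf $w$ let $q_\theta(s,w):=\mu_\theta(s)|\alpha^\theta_w|$, so that
\[
 P^e_\theta(E)=\sum_s\sum_{w\in E}q_\theta(s,w).
\]
Discard a pair $(s,w)$ if the path to $w$ contains an irregular node, or if two models in $\Omega$ give $w$ weights whose ratio exceeds $e^{2\delta}$. The discarded pairs have negligible probability under every model in $\Omega$. For the first kind this is Lemma~\ref{lem:regular} with $j=S$. A leaf of the second kind contributes at least $1-e^{-\delta}$ times its largest weight to one of the polynomially many sums~\eqref{eq:tight}.

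For each remaining pair, $\log(q_\theta/q_{\theta_0})$ is at most $3\delta$ in absolute value on $\Omega$. Up to an additive constant, it is the sum of $\log\mu_\theta(s)$ and at most $n$ terms $\log p^\theta_v(o)$ at regular nodes. So it is $(O(1),n^{-3})$-polynomial. By the Taylor rule, $q_\theta/q_{\theta_0}$ is $(O(1),O(n^{-3}))$-polynomial. Summing with the weights $q_{\theta_0}(s,w)$, whose total is at most $1$, shows that $P^e_\theta(E)$ is $(O(1),n^{-2})$-polynomial on $\Omega$. This is alternative~(ii).
\qed

\end{document}
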